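# Finite-Sample, Doubly Robust Confidence Sets for Partially Linear Panels with Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper constructs confidence sets with finite-sample coverage for the treatment coefficient in a partially linear panel with interactive fixed effects. Coverage holds for every $N$ and $T$ if either the outcome equation or the treatment equation consists of a function from a specified class, at most $r$ factors, and errors with a known invariance, such as symmetry. The other equation is unrestricted. No condition is placed on factor strength, serial dependence, or moments. When both equations are correctly specified with sub-Gaussian errors, the diameter is of order $(r+1)/\sqrt{NT}$ plus the squared least-squares rate of the function class, for every ratio of $N$ to $T$. For panels without covariates, we give a version computed from eigenvalues and bound its length for arbitrary treatment designs and persistent errors. A coupling of Gaussian matrices in the rank metric gives matching lower bounds when factors may depend on the errors. Under staggered adoption, the optimal length is of order $r^{3/2}/\sqrt{NT}$ with serially uncorrelated errors and $r/\sqrt N$ with random-walk errors.

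*JEL Codes:* C12, C14, C23, C55

*Keywords:* Double robustness; Interactive fixed effects; Randomization inference; Staggered adoption; Weak factors.

## 1. Introduction

Chen, Ma and Yu (2026) study a partially linear panel in which both the treatment and the outcome depend on observed covariates and latent factors. Their estimator, FA-DML, removes two estimated factor spaces from the double machine learning (DML) score of Chernozhukov et al. (2018). Its asymptotic normality requires strong factors, correct ranks, bounded error covariance operators, $N^{1/3}\ll T\ll N^2$, and high-level rates for learners trained in the presence of the factors. Their applications have about fifty states, thirty years, and persistent treatments. We ask whether a confidence set for this model can be valid in the sample at hand, without those conditions, and still shrink at the $\sqrt{NT}$ rate.

The literature on weak factors relaxes some of the conditions. Zhu (2019) obtains the $\sqrt{NT}$ rate at any factor strength under independent, homoskedastic Gaussian errors. Armstrong, Weidner and Zeleneev (2023) allow more general errors and linear covariates. Their bias-aware intervals are asymptotically valid and have length of order $1/\min(N,T)$. Chen and Freeman (2026) obtain asymptotic normality for factors above a strength threshold. Arkhangelsky and Imbens (2022) and Abadie et al. (2024) develop doubly robust identification and asymptotic inference for panels. None of these papers gives distribution-free coverage in finite samples.

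Randomization tests do give such coverage. Existing versions for regression remove a known linear nuisance space, together with its images under a group of transformations (Lei and Bickel, 2021; Wen, Wang and Wang, 2025; Guo, Toulis and Wang, 2026). The closest panel result is Halkiewicz (2026), who builds on an exact test of Pouliot to treat additive fixed effects. His argument covers interactive effects when the loadings are symmetric about zero given the design, which excludes confounding.

Our construction does not remove the nuisance. It brackets an infeasible randomization test between two feasible ones, fitting the observed data with a larger nuisance class than the transformed data. We obtain three results.

First, the resulting set has finite-sample coverage if either equation is correctly specified (Theorem 1). When both are, it attains the $\sqrt{NT}$ rate for every panel shape under the usual DML complexity condition (Theorem 2). No first-stage rate or design condition on the covariates is assumed. We know of no earlier confidence set with this combination of coverage and rate, even without covariates.

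Second, without covariates the same idea gives an interval computed from trimmed sums of eigenvalues. Its length bound covers staggered adoption and unit-root errors (Theorem 3).

Third, we prove a lower bound for every design (Theorem 4). It matches the upper bound, including the dependence on $r$, when the singular values of the design decay polynomially at any exponent other than $1/2$.

These guarantees have costs. Coverage requires an invariance of the errors and is conservative. Where the assumptions of FA-DML hold, we match its rate but do not claim its first-order length. We also do not know how to compute the set for a general function class in polynomial time.

Section 2 gives the model, Section 3 the procedures, and Section 4 the theory. Section 5 concludes, and the appendix contains all proofs.

### Notation

Write $n=\min(N,T)$ and $\langle A,B\rangle=\operatorname{tr}(A'B)$. The operator, Frobenius, and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, extended by zeros. For a square matrix $K$, $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$ are the eigenvalues of its **symmetric part** $(K+K')/2$. Constants $c,C$ may change between displays. All probability statements are conditional on the covariates.

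## 2. Model and Identification

### 2.1 Model and Target Parameter

Stack the observations in $N\times T$ matrices, with one row per unit. The model is
$$
Y=\theta_0D+f_0(X)+L_Y+E,\qquad D=g_0(X)+L_D+V. \tag{1}
$$
Here $f_0(X)$ and $g_0(X)$ have entries $f_0(X_{it})$ and $g_0(X_{it})$. The matrices $L_Y,L_D$ are interactive effects, and $E,V$ are idiosyncratic errors. The target is the scalar $\theta_0$.

The researcher chooses a level $\alpha\in(0,1)$ and three objects:

- an upper bound $r\ge0$ on the number of factors;
- a nonempty class $\mathcal F$ of $N\times T$ matrices, typically the values $f(X)$ of a function class, with $t\mathcal F\subset\mathcal F$ for $|t|\le1$;
- a finite group $\mathcal G$ of orthogonal $N\times N$ matrices, with $|\mathcal G|\ge2/\alpha$.

Define the nuisance class and its $j$-fold sums by
$$
\mathcal M=\{QF+L:\ Q\in\mathcal G,\ F\in\mathcal F,\ \operatorname{rank}L\le r\},\qquad
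\mathcal M_j=\mathcal M+\cdots+\mathcal M .
$$
These sets contain zero and increase with $j$. They are closed under multiplication by $Q\in\mathcal G$ and by scalars in $[-1,1]$.

**Assumption 1 (One correct equation).** At least one of the following holds.

(a) $Y-\theta_0D=M_Y+E$, where $M_Y\in\mathcal M$ almost surely and $(D,QE)\overset d=(D,E)$ for all $Q\in\mathcal G$.

(b) $D=M_D+V$, where $M_D\in\mathcal M$ almost surely and $(QV,\,Y-\theta_0D)\overset d=(V,\,Y-\theta_0D)$ for all $Q\in\mathcal G$.

The researcher need not know which part holds. Part (a) leaves the distribution of the treatment unrestricted, and it lets $M_Y$ depend on both $D$ and $E$. Part (b) leaves the distribution of the untreated outcomes $Y-\theta_0D$ unrestricted.

There are two leading choices of $\mathcal G$.

*Sign changes.* Suppose that, given $D$, the rows of $E$ are independent and each is symmetric about zero. Then any group of diagonal sign matrices satisfies the invariance in (a). Heteroskedasticity and serial dependence are arbitrary. A convenient group is generated by $\lceil\log_2(2/\alpha)\rceil$ random sign matrices, drawn independently of the data and redrawn if they are linearly dependent modulo two. Koning and Hemerik (2024) advocate small subgroups of this kind.

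*Cyclic shifts.* Suppose that the rows of $E$ are i.i.d. given $D$. Then $\mathcal G$ may consist of the cyclic shifts of $\lceil2/\alpha\rceil$ equal folds of units. Skewness and serial dependence are arbitrary.

### 2.2 Why Randomizing Residuals Is Not Enough

If $M_Y$ were known, one could compare $\langle D,E\rangle$ with the values $\langle D,QE\rangle$. Fitted residuals do not inherit the invariance of $E$, so substituting them loses exactness. Linear annihilation is unavailable, because the rank-one matrices span all of $\mathbb R^{N\times T}$. Nor can one bound the effect of the nuisance on the plain score, since a rank-one matrix can move it by any amount. We need a statistic that is close to the oracle score and whose response to the nuisance can be bounded from the data.

## 3. Confidence Sets

### 3.1 Bracketed Randomization

All projections act on the shorter side of the panel. For an $n\times n$ matrix $\Pi$ and $N\times T$ matrices $v,u$, set
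$$
\Pi[u]=u\Pi,\quad K(v,u)=v'u\quad\text{if }T\le N;\qquad
\Pi[u]=\Pi u,\quad K(v,u)=vu'\quad\text{if }N<T.
$$
Let $\mathcal P$ be the set of orthogonal projectors $\Pi$ with $\operatorname{rank}(I_n-\Pi)\le12r$. Let
$$
\mathcal H=\Big\{\sum_{l=1}^6Q_lF_l:\ Q_l\in\mathcal G,\ F_l\in\mathcal F\Big\}.
$$
Define
$$
\omega(u)=\sup_{h\in\mathcal H,\ \Pi\in\mathcal P}\Big\{|\langle u,\Pi[h]\rangle|-\tfrac14\|\Pi[h]\|_F^2\Big\},
$$
$$
\pi(v,u)=12r\,\|K(v,u)\|_{\rm op}+\omega(v)+\omega(u).
$$
The function $\omega$ is convex and even, and $0\le\omega(u)\le\|u\|_F^2$. It is an offset complexity in the sense of Liang, Rakhlin and Sridharan (2015). The penalty $\pi$ measures how much factor and covariate structure remains in a pair of candidate residuals. Our statistic is the smallest penalized score:
$$
\Phi_j(D,U)=\inf\big\{\langle v,u\rangle+\pi(v,u):\ D-v\in\mathcal M_j,\ U-u\in\mathcal M_j\big\}.
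$$

**Algorithm 1 (Bracketed randomization).**

1. For each $\theta\in\mathbb R$, form $U_\theta=(Y-\theta D)/(1+|\theta|)$.
2. For each sign, compute
$$
p^\pm(\theta)=\frac1{|\mathcal G|}\,\#\big\{Q\in\mathcal G:\ \Phi_2(D,\pm QU_\theta)\ge\Phi_4(D,\pm U_\theta)\big\}.
$$
3. Report $\mathcal C=\{\theta:\ p^+(\theta)>\alpha/2\text{ and }p^-(\theta)>\alpha/2\}$.

### 3.2 Why Two Class Sizes and a Penalty?

The two class sizes deliver coverage.

**Proposition 1 (Bracketing).** For all matrices $D,U$, all $M,\tilde M\in\mathcal M$, and all $Q\in\mathcal G$,
$$
\Phi_{j+1}(D+M,U+\tilde M)\le\Phi_j(D,U),\qquad \Phi_j(QD,QU)=\Phi_j(D,U).
$$

Consider the infeasible test that applies $\Phi_3$ after deleting the true nuisance from one equation. By Proposition 1, Algorithm 1 uses a smaller observed statistic and larger reference statistics. It rejects only when the infeasible test does.

The penalty keeps this bracket narrow.

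**Proposition 2 (Overlap).** If $\tilde v-v\in\mathcal M_6$ and $\tilde u-u\in\mathcal M_6$, then
$$
|\langle\tilde v,\tilde u\rangle-\langle v,u\rangle|\le\pi(\tilde v,\tilde u)+\pi(v,u).
$$

Each residual pair defines an interval $\langle v,u\rangle\pm\pi(v,u)$. Proposition 2 says that the interval of every candidate pair meets that of the true errors. Hence $\Phi_2$ and $\Phi_4$ differ from the oracle score by at most the penalty *at the true errors*, which does not involve factor strength. As in FA-DML, the proof projects out both factor spaces. Taking the worst case over these spaces replaces their estimation.

### 3.3 An Eigenvalue Procedure

Suppose now that $\mathcal F=\{0\}$, and condition on $D$. Choose a $T\times k$ matrix $W$, which may depend on $D$, such that $A=DW$ has orthonormal columns. Put
$$
K_Q(\theta)=A'Q(Y-\theta D)W .
$$
The eigenvalues $\lambda_j(K_I(0))$ are the critical values of the cross-sectional slope $\langle Dw,Yw\rangle/\|Dw\|^2$ over time contrasts $w$ in the span of $W$. Higgins (2021) also compresses the cross-section using the regressors, for least-squares estimation in short panels.

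Factors can shift the order of these slopes by at most $r$ places. Fix an integer $q$ with $r\le q<k/2$, and define the shifted trimmed sums
$$
S_l(K)=\sum_{j=q+1}^{k-q}\lambda_{j-l}(K),\qquad |l|\le q .
$$

**Algorithm 2 (Trimmed eigenvalues).** Compute
$$
p^+(\theta)=\frac{\#\{Q:\ S_r(K_Q(\theta))\ge S_{-r}(K_I(\theta))\}}{|\mathcal G|},\qquad
p^-(\theta)=\frac{\#\{Q:\ S_{-r}(K_Q(\theta))\le S_r(K_I(\theta))\}}{|\mathcal G|}.
$$
Report the set $\mathcal C_W$ on which both exceed $\alpha/2$.

## 4. Theory

### 4.1 Regularity Conditions

The next two assumptions are used only to bound the diameter of $\mathcal C$.

**Assumption 2 (Specification and complexity).**

(a) $D=M_D+V$ and $Y=M_R+\theta_0V+E$, where $M_D,M_R\in\mathcal M$ almost surely.

(b) Let $\mathcal N(\epsilon)$ be the smallest size of an $\epsilon$-net of $\mathcal F$ in Frobenius norm. The number $\kappa\ge1$ satisfies
$$
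\int_0^{\sqrt\kappa}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\le\kappa .
$$

In model (1), part (a) holds if $g_0(X)$ and $f_0(X)+\theta_0g_0(X)$ lie in $\mathcal F$, and $L_D$ and $L_Y+\theta_0L_D$ have rank at most $r$.

In part (b), $\kappa/(NT)$ is the usual bound on the mean squared error of least squares over $\mathcal F$ in a regression without factors. For $s$-sparse combinations of $p$ regressors with bounded mean square, one can take $\kappa\asymp s\log(pNT)$. For a Hölder ball of smoothness $\beta>d/2$ on $[0,1]^d$, one can take $\kappa\asymp(NT)^{d/(2\beta+d)}$.

**Assumption 3 (Sub-Gaussian errors).** For every fixed $N\times T$ matrix $H$,
$$
\mathbb E\,e^{\langle V,H\rangle}\le e^{\sigma^2\|H\|_F^2/2},\qquad
\mathbb E\big[e^{\langle E,H\rangle}\mid V\big]\le e^{\sigma^2\|H\|_F^2/2}.
$$

This permits heteroskedasticity and weak dependence in both dimensions. Treatment variation enters through the event
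$$
\mathcal V=\big\{\|(I-Q)V\|_F^2\ge c_0NT\ \text{ for all }Q\in\mathcal G\setminus\{I\}\big\}.
$$
For sign changes, $\mathcal V$ says that the units flipped by each $Q\ne I$ carry idiosyncratic treatment variation of order $NT$.

### 4.2 Main Inference Results

**Theorem 1 (Finite-sample, doubly robust coverage).** Under Assumption 1, for every $N$ and $T$,
$$
P(\theta_0\in\mathcal C)\ge1-\alpha .
$$
Under Assumption 1(a), this also holds conditionally on $D$.

**Theorem 2 (Diameter).** Let Assumptions 2 and 3 hold. There are constants $c,C>0$, depending only on $\sigma$, $c_0$, and upper bounds for $|\theta_0|$ and $|\mathcal G|$, with the following property. If $r\le c\min(N,T)$, then for all $t\in(0,1]$,
$$
P\Big(\sup_{\theta\in\mathcal C}|\theta-\theta_0|>t\Big)\le
\frac Ct\left(\frac{r+1}{\sqrt{NT}}+\frac{\kappa}{NT}\right)+e^{-(N+T)}+P(\mathcal V^c).
$$

Suppose that $r$ is fixed and $P(\mathcal V)\to1$. The diameter is then $O_p((NT)^{-1/2})$ whenever $\kappa=O(\sqrt{NT})$. This is the DML requirement of an $(NT)^{-1/4}$ first-stage rate, imposed on the class as if there were no factors.

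The ratio $N/T$ is unrestricted, and either dimension may stay bounded provided that it exceeds $r/c$. The constants do not depend on the factors. In particular, the bound is uniform near $\theta_0=0$, where the reduced-form component $\theta_0L_D$ becomes weak. For sparse classes, the second term has the form $s\log p/(NT)$ when $p\ge NT$. Cai and Guo (2017) show that a term of this order is unavoidable in sparse regression without factors.

### 4.3 Persistent Treatments and Errors

Staggered adoption and unit-root errors fall outside Assumption 3 with fixed $\sigma$. Algorithm 2 handles them. In the rest of this section $D$ is fixed, so $W$ and $\mathcal G$ may depend on it.

**Assumption 4 (Error scale).** $\mathbb E E=0$. For some positive definite $T\times T$ matrix $\Sigma$, $\operatorname{Var}\phi(E\Sigma^{-1/2})\le1$ for every convex function $\phi$ that is 1-Lipschitz in Frobenius norm.

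By the Gaussian Poincaré inequality, this holds for independent centered Gaussian rows with covariances at most $\Sigma$. After rescaling $\Sigma$, it also holds for linear processes with independent, bounded, standardized innovations and such covariances. The eigenvalues of $\Sigma$ are unrestricted.

**Theorem 3 (Eigenvalue interval).** Let Assumption 1(a) hold with $\mathcal F=\{0\}$.

(a) $P(\theta_0\in\mathcal C_W)\ge1-\alpha$. The function $p^+$ is nondecreasing and $p^-$ is nonincreasing, so $\mathcal C_W$ is an interval whose endpoints can be found by bisection.

(b) Suppose also that Assumption 4 holds, $q=\lfloor k/8\rfloor\ge4r$, and $\operatorname{tr}(A'QA)\le k/4$ for all $Q\ne I$. Then, for an absolute constant $C$,
$$
\mathbb E\sup_{\theta\in\mathcal C_W}|\theta-\theta_0|\le\frac{C(r+1)}{\sqrt\alpha}\cdot\frac{\sqrt{\operatorname{tr}(W'\Sigma W)}}{k}.
$$

The trace condition can be checked from $D$. It can also be arranged whenever $k\ge32\log(4/\alpha)$. For a uniformly random sign matrix, Hoeffding's inequality gives $P\{\operatorname{tr}(A'QA)>k/4\}\le e^{-k/32}$, because the diagonal entries of $AA'$ lie in $[0,1]$ and sum to $k$. Each nonempty product of $\lceil\log_2(2/\alpha)\rceil$ independent generators is uniform, and there are fewer than $4/\alpha$ such products. A union bound therefore gives a suitable group.

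Write $s_j=s_j(D\Sigma^{-1/2})$, with right singular vectors $x_j$. If $W$ has columns $\Sigma^{-1/2}x_j/s_j$ for $j\le k$, then $\operatorname{tr}(W'\Sigma W)\le k/s_k^2$. For independent symmetric rows, the best choice of $k$ gives
$$
\mathbb E\,|\mathcal C_W|\le\frac{C(r+1)}{\sqrt\alpha\ \max_{k\ge k_0}\sqrt k\,s_k},\qquad
k_0=32\max\{r,\lceil\log(4/\alpha)\rceil\}, \tag{2}
$$
where $|\cdot|$ denotes Lebesgue measure. This choice uses $\Sigma$ only up to scale. A wrong working covariance affects length but not coverage.

### 4.4 Optimality

The lower bound rests on the following fact: a full-rank shift of a Gaussian matrix can be imitated by a random change of low rank.

**Proposition 3 (Coupling in the rank metric).** For every real $N\times T$ matrix $B$, there is a coupling of two matrices $Z,\tilde Z$, each with i.i.d. standard normal entries, such that
$$
\mathbb E\operatorname{rank}(Z-\tilde Z-B)\le2\sum_{j\ge1}\frac{s_j(B)}{\sqrt j}.
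$$

**Theorem 4 (Lower bound).** Fix $D$ and $\Sigma$. Consider all models $Y=\theta_0D+L+E$ in which $E$ has i.i.d. $N(0,\Sigma)$ rows and $L$ is a random matrix of rank at most $r$, possibly dependent on $E$. If a confidence set $\mathcal C^\circ$ has coverage at least $1-\alpha$ in all of them, then when $L=0$,
$$
\mathbb E\,|\mathcal C^\circ|\ge\frac{(1-\alpha)^2(r+2)}{4\Gamma_r},\qquad
\Gamma_r=\sum_{j\ge1}\frac{s_{j+\lfloor r/2\rfloor}}{\sqrt j}.
$$

The proof uses dependence between $L$ and $E$, which Theorems 1 and 3 permit. We make no claim about the optimal dependence on $r$ when $L$ must be independent of $E$.

**Corollary 1 (Minimax length).** Fix $\alpha$, $\gamma\ge0$, and $c_1\in(0,1]$. Suppose that $s_j\lesssim \bar sj^{-\gamma}$ for all $j$ and $s_j\gtrsim \bar sj^{-\gamma}$ for $j\le c_1n$. Let $r\ge1$ and $k_0\le c_1n$. In the model of Theorem 4, the minimax expected length is of order
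$$
\frac{r}{\bar s\,n^{1/2-\gamma}}\quad\text{if }\gamma<\tfrac12,\qquad\qquad
\frac{r^{1/2+\gamma}}{\bar s}\quad\text{if }\gamma>\tfrac12 .
$$
Algorithm 2 attains this order.

The table gives three cases. In the staggered design, $N/T$ units adopt a binary treatment permanently in each period.

| Treatment | Errors | Minimax length |
|---|---|---|
| $\Vert D\Vert_{\rm op}^2\lesssim N+T$ and $\Vert D\Vert_F^2\gtrsim NT$ | $\Sigma=I_T$ | $r/\sqrt{NT}$ |
| Staggered adoption | $\Sigma=I_T$ | $r^{3/2}/\sqrt{NT}$ |
| Staggered adoption | Random walk | $r/\sqrt N$ |

The first row shows that the first term in Theorem 2 cannot be improved by any set with the conditional coverage of Theorem 1.

The second row is much shorter than a nuclear-norm bias allowance permits. Armstrong, Weidner and Zeleneev (2023) use linear weights $H$ with $\langle H,D\rangle=1$ and an allowance of order $r\|E\|_{\rm op}\|H\|_{\rm op}$. Since $\|H\|_{\rm op}\ge1/\|D\|_*$, that allowance is at least of order $r/(\sqrt T\log T)$ in the staggered design, however large $N$ is.

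## 5. Conclusion

In a partially linear panel with latent factors, finite-sample coverage is compatible with double robustness and the $\sqrt{NT}$ rate. The researcher needs an upper bound on the number of factors, a function class, and an invariance of the errors. The factors need not be estimable, and the panel may have any shape.

Three problems remain open. One is an efficient implementation of Algorithm 1 for rich function classes. Another is a length bound that combines such classes with persistent errors. The third is to allow feedback from past outcomes to treatment, which Assumption 1 generally excludes.

## Appendix A: Proofs for Algorithm 1

We use the standard randomization inequality (Lehmann and Romano, 2005, Section 15.2). If $QZ\overset d=Z$ for all $Q$ in a finite group $\mathcal G$, then for any statistic $\phi$ and any $x\ge0$,
$$
P\big(\#\{Q:\phi(QZ)\ge\phi(Z)\}\le x|\mathcal G|\big)\le x. \tag{A.1}
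$$
Each $\Phi_j$ is an infimum of continuous functions of $(D,U)$, so it is Borel measurable.

**Proof of Proposition 1.** A pair $(v,u)$ that is feasible for $\Phi_j(D,U)$ is feasible for $\Phi_{j+1}(D+M,U+\tilde M)$. This gives the inequality.

For the equality, $K(Qv,Qu)$ is either $K(v,u)$ or $QK(v,u)Q'$, so its norm is unchanged. The set $\{\Pi[h]:h\in\mathcal H,\Pi\in\mathcal P\}$ is invariant under $Q$. Indeed, $Q\mathcal H=\mathcal H$, and when $N<T$ we have $Q\Pi h=(Q\Pi Q')(Qh)$. Hence
$$
\omega(Qu)=\omega(u),\qquad\pi(Qv,Qu)=\pi(v,u).
$$
Since $Q\mathcal M_j=\mathcal M_j$, the map $(v,u)\mapsto(Qv,Qu)$ is a bijection between the two feasible sets that preserves the objective. ∎

**Proof of Proposition 2.** Write $\tilde v-v=h_1+L_1$ and $\tilde u-u=h_2+L_2$, where $h_i\in\mathcal H$ and $\operatorname{rank}L_i\le6r$. Choose $\Pi\in\mathcal P$ with $\Pi[L_1]=\Pi[L_2]=0$. Put
$$
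\Delta_1=\Pi[h_1]=\Pi[\tilde v-v],\qquad\Delta_2=\Pi[h_2]=\Pi[\tilde u-u].
$$
Let $\omega_1=\omega(v)+\omega(\tilde v)$ and $\omega_2=\omega(u)+\omega(\tilde u)$. The map $\Pi[\cdot]$ is an orthogonal projection, so the definition of $\omega$ gives
$$
\|\Delta_1\|_F^2=\langle\tilde v-v,\Delta_1\rangle\le\omega_1+\tfrac12\|\Delta_1\|_F^2 .
$$
Thus $\|\Delta_1\|_F^2\le2\omega_1$, and likewise $\|\Delta_2\|_F^2\le2\omega_2$. It follows that
$$
\begin{aligned}
\big|\langle\Pi[\tilde v],\Pi[\tilde u]\rangle-\langle\Pi[v],\Pi[u]\rangle\big|
&=\tfrac12\big|\langle v+\tilde v,\Delta_2\rangle+\langle u+\tilde u,\Delta_1\rangle\big|\\
&\le\tfrac12(\omega_1+\omega_2)+\tfrac14\big(\|\Delta_1\|_F^2+\|\Delta_2\|_F^2\big)\le\omega_1+\omega_2 .
\end{aligned}
$$
Finally,
$$
\big|\langle v,u\rangle-\langle\Pi[v],\Pi[u]\rangle\big|=\big|\operatorname{tr}\{(I_n-\Pi)K(v,u)\}\big|\le12r\|K(v,u)\|_{\rm op},
$$
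and the same bound holds for $(\tilde v,\tilde u)$. Adding the three bounds proves the claim. ∎

**Proof of Theorem 1.** Let $U=U_{\theta_0}$ and $a=1/(1+|\theta_0|)$.

Under Assumption 1(a), $U-aE\in\mathcal M$. Proposition 1 gives
$$
\Phi_4(D,U)\le\Phi_3(D,aE),\qquad\Phi_3(D,aQE)\le\Phi_2(D,QU).
$$
So $p^+(\theta_0)$ is at least the fraction of $Q$ with $\Phi_3(D,aQE)\ge\Phi_3(D,aE)$. Applying (A.1) conditionally on $D$ gives $P(p^+(\theta_0)\le\alpha/2\mid D)\le\alpha/2$.

Under Assumption 1(b), $D-V\in\mathcal M$. Proposition 1 gives
$$
\Phi_4(D,U)\le\Phi_3(V,U),\qquad\Phi_3(Q'V,U)=\Phi_3(V,QU)\le\Phi_2(D,QU).
$$
As $Q$ ranges over $\mathcal G$, so does $Q'$. Applying (A.1) to $V$ conditionally on $U$ gives $P(p^+(\theta_0)\le\alpha/2)\le\alpha/2$.

Both arguments apply with $-U$ in place of $U$, and hence to $p^-$. A union bound completes the proof. ∎

**Proof of Theorem 2.** Fix $\theta\in\mathcal C$ with $\theta\ne\theta_0$. Put $a=1/(1+|\theta|)$, $b=a(\theta_0-\theta)$, $\varsigma=\operatorname{sign}(b)$, and
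$$
\tilde U=aE+bV=a(E+\theta_0V)-a\theta V .
$$
By Assumption 2(a), $U_\theta-\tilde U=aM_R-a\theta M_D\in\mathcal M_2$. The pair $(V,\varsigma Q\tilde U)$ is therefore feasible for $\Phi_2(D,\varsigma QU_\theta)$, so
$$
\Phi_2(D,\varsigma QU_\theta)\le\varsigma\langle V,Q\tilde U\rangle+\pi(V,Q\tilde U).
$$
Every pair feasible for $\Phi_4(D,\varsigma U_\theta)$ differs from $(V,\varsigma\tilde U)$ by elements of $\mathcal M_6$. Proposition 2 gives
$$
\Phi_4(D,\varsigma U_\theta)\ge\varsigma\langle V,\tilde U\rangle-\pi(V,\tilde U).
$$
Since $p^\varsigma(\theta)>\alpha/2\ge1/|\mathcal G|$, some $Q\ne I$ is counted in $p^\varsigma(\theta)$. For this $Q$,
$$
\varsigma\langle V,(I-Q)\tilde U\rangle\le\pi(V,\tilde U)+\pi(V,Q\tilde U). \tag{A.2}
$$

We have $\langle V,(I-Q)V\rangle=\frac12\|(I-Q)V\|_F^2$ and $\|K(V,QV)\|_{\rm op}\le\|V\|_{\rm op}^2$. Also $a+|a\theta|=1$, so convexity and evenness give
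$$
\omega(Q\tilde U)=\omega(\tilde U)\le\omega(V)+\omega(E+\theta_0V).
$$
On $\mathcal V$, inequality (A.2) therefore implies
$$
|b|\Big(\tfrac12c_0NT-24r\|V\|_{\rm op}^2\Big)\le R, \tag{A.3}
$$
where
$$
R=\max_Q|\langle V,(I-Q)E\rangle|+24r\max_Q\|K(V,QE)\|_{\rm op}+4\omega(V)+2\omega(E+\theta_0V).
$$
The variable $R$ does not depend on $\theta$.

Assumption 3 and $1/4$-nets of the two unit spheres give $\|V\|_{\rm op}^2\le C(N+T)$ with probability at least $1-e^{-(N+T)}$. They also give $\mathbb E\|V\|_{\rm op}\le C\sqrt{N+T}$. Since $N+T\le2NT/n$, the bracket in (A.3) is at least $c_0NT/4$ on this event if $r\le cn$.

We next bound $\mathbb ER$. For unit vectors $x,y\in\mathbb R^n$, the variable $x'K(V,QE)y$ is sub-Gaussian given $V$, with parameter $\sigma\|V\|_{\rm op}$. The same net argument, now in dimension $n$, gives
$$
\mathbb E\|K(V,QE)\|_{\rm op}\le C\sqrt n\,\mathbb E\|V\|_{\rm op}\le C\sqrt{NT}.
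$$
Also,
$$
\mathbb E|\langle V,(I-Q)E\rangle|\le2\sigma\,\mathbb E\|V\|_F\le2\sigma^2\sqrt{NT}.
$$
Both $V$ and $E+\theta_0V$ are sub-Gaussian, so Lemma A.1 below bounds the expectations of the last two terms of $R$ by $C(rn+\kappa)$. Since $n\le\sqrt{NT}$,
$$
\mathbb ER\le C\{(r+1)\sqrt{NT}+\kappa\}.
$$

If $|\theta-\theta_0|>t$ with $t\le1$, then
$$
|b|\ge\frac{|\theta-\theta_0|}{1+|\theta_0|+|\theta-\theta_0|}\ge\frac{t}{2+|\theta_0|}.
$$
On the two events above, (A.3) then forces $R\ge c\,tNT$. Markov's inequality completes the proof. ∎

**Lemma A.1.** Suppose that $\mathbb Ee^{\langle Z,H\rangle}\le e^{\tau^2\|H\|_F^2/2}$ for all $H$, and that Assumption 2(b) holds. Then $\mathbb E\,\omega(Z)\le C(rn+\kappa)$, where $C$ depends only on $\tau$ and $|\mathcal G|$.

**Proof.** We treat $T\le N$; the other case follows by transposition. Put $\bar r=12r$. We use two standard facts.

First, the unit ball of a $d$-dimensional normed space has an $\epsilon$-net of size at most $(1+2/\epsilon)^d$. Second, let $\mathcal S$ be a set of matrices with Frobenius norm at most $\rho$ and covering numbers $\mathcal N(\mathcal S,\epsilon)$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives
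$$
\Big(\mathbb E\sup_{S\in\mathcal S}\langle Z,S\rangle^2\Big)^{1/2}\le C\tau\int_0^\rho\sqrt{1+\log\mathcal N(\mathcal S,\epsilon)}\,d\epsilon. \tag{A.4}
$$

The class $\mathcal H$ has a $6\epsilon$-net of size at most $\{|\mathcal G|\mathcal N(\epsilon)\}^6$. Let $\mathcal H_0$ be this net for $\epsilon=\sqrt\kappa$. Assumption 2(b) implies $\log\mathcal N(\sqrt\kappa)\le\kappa$, so $\log|\mathcal H_0|\le C\kappa$.

*Net points.* For $h\in\mathcal H_0$, let $h^\flat$ be $h$ with its leading $\bar r$ singular components removed. Let $P_h$ be an $N\times n$ matrix with orthonormal columns whose span contains the columns of $h$. Let $\mathcal S_1$ consist of the matrices $h^\flat/\|h^\flat\|_F$ with $h^\flat\ne0$, together with all matrices
$$
P_hBG',\qquad h\in\mathcal H_0,\quad B,G\in\mathbb R^{n\times2\bar r},\quad\|B\|_F\le1,\quad\|G\|_{\rm op}\le1 .
$$
For $\epsilon\le1$,
$$
\log\mathcal N(\mathcal S_1,\epsilon)\le C\kappa+4\bar rn\log(5/\epsilon).
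$$
By (A.4), $\zeta_1=\sup_{S\in\mathcal S_1}|\langle Z,S\rangle|$ satisfies $\mathbb E\zeta_1^2\le C(\kappa+rn)$.

Let $\Pi\in\mathcal P$. Since $h-h\Pi$ has rank at most $\bar r$, the Eckart–Young theorem gives $\|h^\flat\|_F\le\|h\Pi\|_F$. The matrix $h\Pi-h^\flat$ has rank at most $2\bar r$, columns in the span of $P_h$, and norm at most $2\|h\Pi\|_F$. Hence
$$
|\langle Z,h\Pi\rangle|\le3\zeta_1\|h\Pi\|_F\qquad(h\in\mathcal H_0,\ \Pi\in\mathcal P). \tag{A.5}
$$

*Remainders.* Let $\mathcal S_2$ consist of the matrices $(h-h_0)\Pi$ with $h\in\mathcal H$, $h_0\in\mathcal H_0$, $\|h-h_0\|_F\le6\sqrt\kappa$, and $\Pi\in\mathcal P$. Write $\Pi=I_n-GG'$, where $G\in\mathbb R^{n\times\bar r}$ and $\|G\|_{\rm op}\le1$. Approximate $h$ within $6\epsilon$, and approximate $G$ within $\epsilon/(2\sqrt\kappa)$ in operator norm. For $\epsilon\le\sqrt\kappa$, this gives
$$
\log\mathcal N(\mathcal S_2,12\epsilon)\le C\kappa+6\log\mathcal N(\epsilon)+\bar rn\log(5\sqrt\kappa/\epsilon).
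$$
By (A.4) and Assumption 2(b), $\zeta_2=\sup_{S\in\mathcal S_2}|\langle Z,S\rangle|$ satisfies $\mathbb E\zeta_2\le C(\kappa+\sqrt{\kappa rn})$.

For any $h\in\mathcal H$, apply (A.5) to its nearest net point to obtain
$$
|\langle Z,h\Pi\rangle|\le\zeta_2+3\zeta_1\big(\|h\Pi\|_F+6\sqrt\kappa\big).
$$
Therefore $\omega(Z)\le\zeta_2+9\zeta_1^2+18\zeta_1\sqrt\kappa$. Taking expectations proves the lemma. ∎

## Appendix B: Proof for Algorithm 2

We first record three properties of the trimmed sums.

If $\operatorname{rank}(K-\tilde K)\le r$, the two quadratic forms agree on a subspace of codimension at most $r$. The Courant–Fischer theorem gives $\lambda_{j+r}(K)\le\lambda_j(\tilde K)$. Hence, whenever both sides are defined,
$$
S_{l-r}(K)\le S_l(\tilde K). \tag{B.1}
$$

Next, $S_l$ is the trace minus $2q$ eigenvalues, each of which is 1-Lipschitz in operator norm. Thus
$$
|S_l(K+\Delta)-S_l(K)-\operatorname{tr}\Delta|\le2q\|\Delta\|_{\rm op}. \tag{B.2}
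$$

Finally, suppose that $q=\lfloor k/8\rfloor\ge4r$. Put $j_0=q-2r+1$, so that $j_0\ge k/16$. For $-2r\le l<2r$,
$$
0\le S_{l+1}(K)-S_l(K)=\lambda_{q-l}(K)-\lambda_{k-q-l}(K)\le\lambda_{j_0}(K)-\lambda_{k+1-j_0}(K)\le\frac{2\|K\|_F}{\sqrt{j_0}} .
$$
Summing over $l$ gives
$$
|S_{\pm2r}(K)-S_0(K)|\le16r\|K\|_F/\sqrt k. \tag{B.3}
$$

**Proof of Theorem 3.** Put $Z_Q=A'QEW$ and $\delta=\theta_0-\theta$. Then $K_Q(\theta)$ differs from $Z_Q+\delta A'QA$ by a matrix of rank at most $r$.

(a) At $\theta_0$, (B.1) gives $S_{-r}(K_Q)\le S_0(Z_Q)\le S_r(K_Q)$ for every $Q$. So $p^\pm(\theta_0)$ are at least the randomization $p$-values of the statistics $\pm S_0(A'EW)$. Inequality (A.1) gives coverage.

The function $\theta\mapsto S_l(K_I(\theta))$ is affine with slope $-(k-2q)$. Each function $\theta\mapsto S_l(K_Q(\theta))$ is $(k-2q)$-Lipschitz, because $\|A'QA\|_{\rm op}\le1$. The monotonicity of $p^\pm$ follows.

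(b) Let $\theta\in\mathcal C_W$ with $\delta>0$. More than $\alpha|\mathcal G|/2\ge1$ elements are counted in $p^+(\theta)$. At least $\alpha|\mathcal G|/4$ of them therefore differ from $I$. For each such $Q$, (B.1) gives
$$
S_{-2r}(Z_I)+\delta(k-2q)\le S_{2r}(Z_Q+\delta A'QA).
$$
By (B.2), the right side is at most $S_{2r}(Z_Q)+\delta(k/4+2q)$. Since $4q\le k/2$, (B.3) yields
$$
\frac{k|\delta|}4\le R_Q:=|S_0(Z_Q)-S_0(Z_I)|+\frac{16r}{\sqrt k}\big(\|Z_Q\|_F+\|Z_I\|_F\big).
$$
For $\delta<0$, the same inequality follows from $p^-$. Therefore
$$
\sup_{\theta\in\mathcal C_W}|\theta-\theta_0|^2\le\frac{64}{\alpha k^2|\mathcal G|}\sum_QR_Q^2. \tag{B.4}
$$

Let $v=\operatorname{tr}(W'\Sigma W)$. By Ky Fan's principle, the sum of the $j$ largest values $\lambda_i(Z_I)$ equals
$$
\max_P\ \langle E\Sigma^{-1/2},\,APW'\Sigma^{1/2}\rangle,
$$
where $P$ ranges over orthogonal projectors of rank $j$. This is a convex, $\sqrt v$-Lipschitz function of $E\Sigma^{-1/2}$. The sum $S_0(Z_I)$ is a difference of two such functions, so Assumption 4 bounds its standard deviation by $2\sqrt v$.

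Applying Assumption 4 to each entry of $Z_I$ gives $\mathbb E\|Z_I\|_F^2\le kv$. Since $Z_Q\overset d=Z_I$, we obtain $(\mathbb ER_Q^2)^{1/2}\le(4+32r)\sqrt v$. Substituting in (B.4) proves the claim. ∎

## Appendix C: Proofs of the Lower Bound

We use three known results.

**Fact 1** (Villani, 2003, Theorems 1.3 and 1.14). Let $\varrho$ be a bounded, lower semicontinuous metric on a Polish space. The minimum of $\mathbb E\varrho(X_1,X_2)$ over couplings of two laws is attained. It equals the supremum of $\mathbb E\phi(X_1)-\mathbb E\phi(X_2)$ over measurable functions $\phi$ that are 1-Lipschitz for $\varrho$.

**Fact 2** (Ginibre's ensemble; Hough et al., 2009, Chapter 6). A $d\times d$ matrix with i.i.d. standard complex normal entries has the law of $O\{\operatorname{diag}(z)+J\}O^*$, with $O,J,z$ independent. Here $O$ is Haar unitary, and $J$ is strictly upper triangular with i.i.d. standard complex normal entries. The vector $z\in\mathbb C^d$ has density proportional to
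$$
\big|\det[1,z_i,\ldots,z_i^{d-1}]_{i\le d}\big|^2e^{-\sum_i|z_i|^2}.
$$

**Fact 3** (Goldman, 2010; Lyons, 2014, Section 3.7). Let $H$ be a subspace of $L^2(\mathbb C,\mu)$ with basis $\varphi_1,\ldots,\varphi_d$, where $\mu$ is a Radon measure. Its determinantal process is the $d$-point process with density proportional to $|\det[\varphi_j(z_i)]|^2$. If $H_0\subset H$, the two processes can be coupled so that the points of the first are contained in those of the second.

Call $\phi$ *rank-Lipschitz* if $|\phi(Z_1)-\phi(Z_2)|\le\operatorname{rank}(Z_1-Z_2)$ for all $Z_1,Z_2$. Such functions are bounded.

**Lemma C.1.** Let $Z$ be an $N\times T$ matrix with i.i.d. standard normal entries, and let $\phi$ be measurable and rank-Lipschitz. For every $j\le n$,
$$
\Big|\mathbb E\Big[\phi(Z)\sum_{i\le j}Z_{ii}\Big]\Big|\le2\sqrt j .
$$

**Proof.** First let $j=2d$. Split the leading $2d\times2d$ block of $Z$ into $d\times d$ blocks $Z^{11},Z^{12},Z^{21},Z^{22}$. Define
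$$
G=\tfrac12(Z^{11}+Z^{22})+\tfrac{\mathrm i}2(Z^{21}-Z^{12}).
$$
This matrix has i.i.d. standard complex normal entries. Moreover, $Z$ is the sum of a matrix independent of $G$ and of
$$
\begin{pmatrix}\operatorname{Re}G&-\operatorname{Im}G\\ \operatorname{Im}G&\operatorname{Re}G\end{pmatrix}
$$
padded with zeros. A change of complex rank one in $G$ changes $Z$ by real rank at most two. Also, $\sum_{i\le2d}Z_{ii}=2\operatorname{Re}\operatorname{tr}G$.

Consider the weights
$$
w_\pm=\tfrac12\big|1\pm d^{-1/2}\operatorname{tr}G\big|^2 .
$$
Each has mean one, and $w_+-w_-=d^{-1/2}\sum_{i\le2d}Z_{ii}$. In the representation of Fact 2, reweighting by $w_\pm$ changes only the law of $z$. The Vandermonde identity
$$
\det[1,z_i,\ldots,z_i^{d-2},z_i^d]=\Big(\sum_iz_i\Big)\det[1,z_i,\ldots,z_i^{d-1}]
$$
shows that the reweighted laws of $z$ are the determinantal processes of
$$
H_\pm=\operatorname{span}\{1,z,\ldots,z^{d-2},\ z^{d-1}\pm d^{-1/2}z^d\},
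$$
with $\mu$ the standard complex Gaussian measure.

Both spaces contain $H_0=\operatorname{span}\{1,\ldots,z^{d-2}\}$, which has dimension $d-1$. Apply Fact 3 twice, and join the two couplings along the process of $H_0$. The two reweighted processes then share $d-1$ points. List the shared points first in the same order, and apply one uniform random permutation to both lists. Use the same $O$, the same $J$, and the same remaining part of $Z$.

This produces matrices $Z_\pm$ whose laws are the $w_\pm$-reweightings of the law of $Z$, with $\operatorname{rank}(Z_+-Z_-)\le2$. Hence
$$
\Big|\mathbb E\Big[\phi(Z)\sum_{i\le2d}Z_{ii}\Big]\Big|=\sqrt d\,\big|\mathbb E\phi(Z_+)-\mathbb E\phi(Z_-)\big|\le2\sqrt d=\sqrt{2j}.
$$

Now let $j$ be odd. Changing the sign of $Z_{jj}$ is a rank-one change that preserves the law of $Z$, so $|\mathbb E[\phi(Z)Z_{jj}]|\le1/2$. The total is at most $\sqrt{2(j-1)}+1/2\le2\sqrt j$. ∎

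**Proof of Proposition 3.** By orthogonal invariance, take $B$ diagonal with entries $b_j=s_j(B)$. Let $\phi$ be measurable and rank-Lipschitz. Differentiating the Gaussian density gives
$$
\frac d{dt}\mathbb E\phi(Z+tB)=\mathbb E\big[\phi(Z+tB)\langle B,Z\rangle\big]
=\sum_{j\le n}(b_j-b_{j+1})\,\mathbb E\Big[\phi(Z+tB)\sum_{i\le j}Z_{ii}\Big].
$$
The function $\phi(\cdot+tB)$ is rank-Lipschitz. By Lemma C.1, the derivative is bounded in absolute value by
$$
2\sum_j(b_j-b_{j+1})\sqrt j=2\sum_jb_j\big(\sqrt j-\sqrt{j-1}\big)\le2\sum_j\frac{b_j}{\sqrt j}.
$$
Integrate over $t\in[0,1]$. The rank of a difference is a bounded, lower semicontinuous metric, so Fact 1 gives the coupling. ∎

**Proof of Theorem 4.** Write $D\Sigma^{-1/2}=B_1+B_2$, where $B_1$ consists of the leading $\lfloor r/2\rfloor$ singular components. Fix $\delta\in\mathbb R$. Proposition 3 gives a coupling
$$
Z=\tilde Z+\delta B_2+\Delta,\qquad\mathbb E\operatorname{rank}\Delta\le2|\delta|\Gamma_r .
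$$
Data without factors can then be written as
$$
Y=\theta_0D+Z\Sigma^{1/2}=(\theta_0+\delta)D+(\Delta-\delta B_1)\Sigma^{1/2}+\tilde Z\Sigma^{1/2}.
$$
Set $L=(\Delta-\delta B_1)\Sigma^{1/2}$ if $\operatorname{rank}\Delta\le\lceil r/2\rceil$, and $L=0$ otherwise. Then
$$
\tilde Y=(\theta_0+\delta)D+L+\tilde Z\Sigma^{1/2}
$$
belongs to the model, with coefficient $\theta_0+\delta$. By Markov's inequality, $P(\tilde Y\ne Y)\le4|\delta|\Gamma_r/(r+2)$. Coverage under the law of $\tilde Y$ implies
$$
P\big(\theta_0+\delta\in\mathcal C^\circ(Y)\big)\ge1-\alpha-\frac{4|\delta|\Gamma_r}{r+2}.
$$
Following Pratt (1961), integrate the positive part of the right side over $\delta$. This gives the stated bound, which is infinite if $\Gamma_r=0$. ∎

**Proof of Corollary 1 and the table.** If $\gamma<1/2$, then $\Gamma_r\lesssim\bar s\,n^{1/2-\gamma}$. Take $k=\lfloor c_1n\rfloor$ in (2). If $\gamma>1/2$, splitting the sum at $j=r$ gives $\Gamma_r\lesssim\bar s\,r^{1/2-\gamma}$. Take $k=k_0\asymp r$ in (2). In both cases, (2) and Theorem 4 agree in order.

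For the first row of the table, $\|D\|_F^2\le k\|D\|_{\rm op}^2+ns_k^2$. Hence $s_k^2\asymp\max(N,T)$ for $k\le c_1n$ with $c_1$ small. This is the case $\gamma=0$.

In the staggered design, $D'D=(N/T)\Sigma_{\rm rw}$, where $\Sigma_{\rm rw}=(\min\{t,t'\})_{t,t'\le T}$ is the covariance of a random walk. Its eigenvalues are
$$
\Big\{4\sin^2\frac{(2j-1)\pi}{4T+2}\Big\}^{-1}\asymp\frac{T^2}{j^2}.
$$
With $\Sigma=I_T$, this gives $s_j\asymp\sqrt{NT}/j$, which is the case $\gamma=1$. With $\Sigma=\Sigma_{\rm rw}$, it gives $s_j=\sqrt{N/T}$ for all $j\le T$, which is the case $\gamma=0$. ∎
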